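# Quantum Algorithm for Dominant Principal Components with Cost Additive in Dataset Size and Inverse Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without quantum random access memory, quantum principal component analysis must load its data points one at a time. Suppose that $N$ data states are given by preparation circuits that can be controlled and inverted. For a component of constant weight and spectral gap $\gamma$, existing methods either read the whole dataset at every use of the covariance matrix, making about $N/\gamma$ calls, or sample it, making about $1/(\gamma^2\epsilon)$ calls for error $\epsilon$. We show that $N$ need not multiply $1/\gamma$. An eigenvector of the centered covariance matrix with eigenvalue at least $r$ and gap at least $\gamma\le r$ can be prepared with $\tilde{\mathcal O}(N r^{-5}+\gamma^{-1}r^{-10})$ calls. The count is independent of the dimension and polylogarithmic in $1/\epsilon$. For constant $r\le 1/2$ and small $\epsilon$, we also prove that the optimal number of calls for the top component is $\min\{N,1/(\gamma^2\epsilon)\}+1/\gamma$, up to logarithmic factors.

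## I. Introduction

Quantum principal component analysis (PCA) extracts the leading eigenvectors of a density matrix from copies of it [1]. To apply it to a dataset, one needs quantum access to the covariance matrix. Gordon, Cerezo, Cincio and Coles [2] observed that loading a random data point already prepares the uncentered covariance matrix. Nghiem [3] restored the centroid by using the data-loading circuits coherently, and gave two block encodings of the centered matrix. One relies partly on sampling, and its cost is polynomial in the inverse error. The other is exact and runs through all $N$ circuits. Neither needs quantum random access memory (QRAM).

These are the costs of a single use of the covariance matrix. Resolving a gap $\gamma$ takes on the order of $1/\gamma$ uses. We therefore ask: **must the dataset be read again for every one of them?**

Related results suggest that it must. Simulating $Q$ coherent queries from random data samples has a cost quadratic in $Q$ [7]. Simulating a time-dependent Hamiltonian with $N$ terms of equal weight for time $t$ requires $\Omega(\min\{Nt,t^2/\epsilon\})$ gates [8]. Classical variance reduction does make the dependence on $N$ and $\gamma$ additive [9,10]. However, it stores one vector and reads it many times, which cannot be done with an unknown quantum state.

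We show that the answer is nevertheless no, provided that the desired eigenvalue is at least a constant $r$. In that case $\tilde{\mathcal O}(N+1/\gamma)$ calls suffice to estimate the eigenvalue to accuracy $\gamma$. If the adjacent gaps are at least $\gamma$, they also suffice to reflect about the principal subspace and to prepare the eigenvector. For smaller $r$, the cost grows by a power of $1/r$. Thus a polylogarithmic number of passes over the data resolves a gap as small as $1/N$.

The algorithm has three steps. First, we subtract a sampled low-rank approximation from the covariance matrix, which confines all ill-conditioning to a small matrix $G$. Second, we write $G$ as a sum over a binary tree of batches. A batch of $m$ points costs about $m$ calls and contributes a term of size about $1/N$. Third, we place the entries of these terms on the diagonal of a larger matrix. The terms then commute, so each can be evolved for its full duration at once.

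Several ingredients have earlier origins. The cancellation between two halves of a batch is the antithetic device of multilevel Monte Carlo [11], and for the centroid it is the pairwise variance formula [12]. Multilevel sampling has also been applied to observable estimation with qDRIFT [13]. Accumulating a mean as a product of phases goes back to Grover [14]. Section III B draws on concentration of random product formulas [15] and on Chebyshev interpolation of product formulas [16]. Preconditioning block encodings by an easily inverted matrix appears in [17], and shift-and-invert PCA in [10]. Our contribution is the additive bound and the reduction that yields it.

Section II fixes the model and reviews previous algorithms. Section III constructs the new one and ends with Theorem 1. Section IV treats several components, proves the lower bound in Theorem 2, and compares the methods. Standard block-encoding tools are collected in the Appendix.

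## II. Review of Previous Algorithms

As in [2,3], the dataset consists of unit vectors $|x^1\rangle,\dots,|x^N\rangle\in\mathbb C^n$ with known probabilities $p^i$, and unitaries $U_i$ with $U_i|0\rangle=|x^i\rangle$. Define

$$
\mu=\sum_i p^i|x^i\rangle,\qquad \bar\rho=\sum_i p^i|x^i\rangle\langle x^i|,\qquad C=\bar\rho-\mu\mu^\dagger .
$$

The eigenvalues of $C$ are $1\ge r_1\ge\dots\ge r_n\ge r_{n+1}:=0$, and its eigenvectors are $|\lambda_j\rangle$. We write $P_j$ for the projector onto the first $j$ of them.

A **call** is one application of controlled-$U_i$ or its inverse. The index $i$ is classical, although it may depend on random choices and earlier measurement outcomes. We count calls in the worst case.

Throughout, $0<\gamma\le r\le1$ and $0<\epsilon\le1/2$ are given parameters, and $\tilde{\mathcal O}$ hides powers of

$$L=\ln\frac{2N}{\gamma\epsilon}.$$

An **$(\alpha,q)$-encoding** of a matrix $A$ is a circuit with $q$ calls that block encodes $A/\alpha$ up to negligible error. The Appendix makes this precise and lists the rules (A1)–(A5) used below.

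The exact construction of [3] is an $(\mathcal O(1),\mathcal O(N))$-encoding of $C$. Suppose that $r_1=\Omega(1)$ and $r_1-r_2\ge\gamma$. Combining this encoding with near-optimal eigenstate preparation [4,5] then produces $|\lambda_1\rangle$ with $\tilde{\mathcal O}(N/\gamma)$ calls.

One can instead rely entirely on sampling. For independent indices $i,i'$ drawn from $p$,

$$
C=\tfrac12\,\mathbb E\,(x^i-x^{i'})(x^i-x^{i'})^\dagger. \tag{1}
$$

Prepare $(|0\rangle|x^i\rangle+|1\rangle|x^{i'}\rangle)/\sqrt2$ with two calls, and measure the first qubit in the basis $|\pm\rangle$. The outcome $-$ leaves the subnormalized state $C/2$. This supplies copies of $C/\operatorname{Tr}C$, whose gap is at least that of $C$. The following result then applies.

**Lemma 1 (Purity Amplification; from Eqs. (8a), (14) and (15) of [6]).** *If the two largest eigenvalues of a state differ by at least $\gamma$, its top eigenvector can be prepared to trace distance $\epsilon$ from $\gamma^{-2}\epsilon^{-1}\operatorname{polylog}(1/(\gamma\epsilon))$ copies, in any dimension.*

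For constant $r_1$, these two routes together give $\tilde{\mathcal O}(\min\{N/\gamma,\,1/(\gamma^2\epsilon)\})$ calls.

## III. New Quantum Algorithm with Additive Cost

### A. Arranging the dataset

Let $\beta=c\sqrt L$, where $c$ is a sufficiently large constant. Let $k$ be the least power of two with $k\ge(128\beta/r)^2$, and let $M$ be the least power of two with $M\ge\max\{2N,k\}$. Then

$$k=\tilde{\mathcal O}(r^{-2}),\qquad M=\tilde{\mathcal O}(N+r^{-2}).$$

Split point $i$ into $\lceil Mp^i/2\rceil$ entries of equal probability. There are at most $M/2+N\le M$ entries, and we pad with entries of probability zero until there are exactly $M$. Entry $l$ has a state $|x_l\rangle$ and a probability $w_l/M$, where $0\le w_l\le2$. Put

$$
|\psi_l\rangle=\frac{|0\rangle|0\rangle+|1\rangle|x_l\rangle}{\sqrt2},\qquad H_l=\frac{w_l}{2}|\psi_l\rangle\langle\psi_l|.
$$

One call prepares $|\psi_l\rangle$. Hence two calls block encode $H_l$, or implement $e^{\mathrm isH_l}$ for any real $s$.

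A *node* $v$ is a dyadic interval of positions in the list. We denote its size by $|v|$ and its halves by $v_0,v_1$. Let $H_v$, $\rho_v$ and $\mu_v$ be the averages over $l\in v$ of $H_l$, $w_l|x_l\rangle\langle x_l|$ and $w_l|x_l\rangle$, respectively. The last two are blocks of the first:

$$
\rho_v=4(\langle1|\otimes \mathbb I)H_v(|1\rangle\otimes \mathbb I),\qquad \mu_v=4(\langle1|\otimes \mathbb I)H_v|0\rangle|0\rangle. \tag{2}
$$

Set $C_v=\rho_v-\mu_v\mu_v^\dagger$. At the root, $C_v=C$, and we write $H$ for $H_v$. By (A1), each of $\rho_v$, $\mu_v$ and $C_v$ has an $(\mathcal O(1),\mathcal O(|v|))$-encoding.

Now shuffle the list from the root downward. At a node of size $m$, exchange the $l$-th entries of its two halves with probability $1/2$, independently for each $l$, and then recurse into the halves. This requires no calls.

Conditionally on the earlier choices, $m(H_{v_0}-H_v)$ is a sum of $m/2$ fixed matrices with independent random signs. Each matrix has Frobenius norm at most $\sqrt2$, so the sum has expected Frobenius norm at most $\sqrt m$. McDiarmid's inequality gives

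$$
\Pr\left[\|H_{v_0}-H_v\|>\frac{1+u}{\sqrt m}\right]\le e^{-u^2/2}.
$$

The same event controls $H_{v_1}-H_v=-(H_{v_0}-H_v)$. Take a union bound over the fewer than $M$ internal nodes, and sum the geometric series along each path from the root. With probability at least $1-Me^{-u^2/2}$, every node satisfies $\|H_v-H\|\le 3(1+u)/\sqrt{|v|}$.

Separately, draw $k$ independent pairs $(i_a,i'_a)$ from $p\times p$, and form the $n\times k$ matrix

$$
Y=\frac1{\sqrt{2k}}\sum_{a=1}^k\big(|x^{i_a}\rangle-|x^{i'_a}\rangle\big)\langle a|.
$$

It has a $(\sqrt2,2k)$-encoding. Controlled on $a$, apply the encoding of $(U_{i_a}-U_{i'_a})/2$ to a fresh register, and then project the register holding $a$ onto the uniform superposition.

By (1), $YY^\dagger$ is an average of $k$ independent matrices with mean $C$ and Frobenius norm at most $2$. McDiarmid's inequality shows that $\|YY^\dagger-C\|\le(2+u)/\sqrt k$, except with probability $e^{-u^2/8}$.

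Choose $u=\beta/3-1$. Since $\ln(M/\epsilon)=\mathcal O(L+\ln c)$, the two failure probabilities sum to at most $\epsilon/4$ for large $c$. Moreover, (2) and the bounds $\|\mu_v\|\le2$, $\|\mu\|\le1$ give $\|C_v-C\|\le16\|H_v-H\|$. This is at most $r/8$ when $|v|\ge k$, and $\|YY^\dagger-C\|\le r/8$ as well. We have proved the following.

**Lemma 2 (Balanced Arrangement).** *With probability at least $1-\epsilon/4$,*

$$
\|H_v-H\|\le\frac{\beta}{\sqrt{|v|}}\ \text{ for all nodes } v,\qquad \|C_v-YY^\dagger\|\le\frac r4\ \text{ whenever } |v|\ge k. \tag{3}
$$

From now on the arrangement and $Y$ are fixed, and we assume (3).

### B. Block encoding the difference between two halves

The matrix $B_v=(H_{v_0}-H_{v_1})/2$ has norm $\tilde{\mathcal O}(|v|^{-1/2})$, but a linear combination of its terms would have normalization of order one. To make the normalization match the norm, we recover $B_v$ as the derivative of a product formula.

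Let $h=|v|/2$, and let $a_l$ and $b_l$ be the $l$-th positions in $v_0$ and $v_1$. For a dyadic interval $I\subseteq\{1,\dots,h\}$, define

$$
V_I(s)=\prod_{l\in I}e^{\mathrm isH_{a_l}}e^{-\mathrm isH_{b_l}},\qquad X_I=\sum_{l\in I}(H_{a_l}-H_{b_l}),
$$

with the product taken in increasing order. The matrix $X_I$ is the difference of the sums over two nodes of size $|I|$. Therefore (3) gives $\|X_I\|\le2\beta\sqrt{|I|}$.

Put $J=1+\log_2h$ and $s_0=1/(4\beta J\sqrt h)$. Fix a complex number $s$ with $|s|\le s_0$. For $0\le d<J$, let $u_d=2\beta\,2^{d/2}|s|$, so that $u_d\le1/(2J)$. We claim that, when $|I|=2^d$,

$$
\|V_I(s)-\mathbb I-\mathrm isX_I\|\le2(d+1)u_d^2. \tag{4}
$$

The right side is at most $u_d$, so (4) implies $\|V_I(s)-\mathbb I\|\le2u_d$.

For $d=0$, the left side of (4) is at most $e^{2|s|}-1-2|s|\le4|s|^2\le 2u_0^2$. For $d\ge1$, let $V'$ and $V''$ be the products over the two halves of $I$. Then

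$$
V'V''-\mathbb I=(V'-\mathbb I)+(V''-\mathbb I)+(V'-\mathbb I)(V''-\mathbb I).
$$

By induction, the left side of (4) is at most $4d\,u_{d-1}^2+4u_{d-1}^2=2(d+1)u_d^2$. This proves the claim.

The full product $V(s)$ is therefore an entire function of norm at most $2$ on the disc $|s|\le s_0$. Its derivative at zero is $\mathrm i|v|B_v$. By Cauchy's estimate, its Taylor polynomial of degree $K$ approximates it to within $2^{1-K}$ on $[-s_0/2,s_0/2]$.

Let $\xi_0,\dots,\xi_K$ be the Chebyshev nodes of this interval. A polynomial $f$ of degree at most $K$ can be written as $\sum_d f_dT_d(2s/s_0)$, where

$$
f_d=\frac2{K+1}\sum_q f(\xi_q)\,T_d(2\xi_q/s_0)\qquad(d\ge1).
$$

Since $|T_d'(0)|\le d$, we have $f'(0)=\sum_qc_qf(\xi_q)$ for known coefficients satisfying $\sum_q|c_q|\le A:=2K(K+1)/s_0$. Applying this to the Taylor polynomial yields

$$
\Big\|\,\mathrm i|v|B_v-\sum_qc_qV(\xi_q)\Big\|\le2^{1-K}A.
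$$

Each $V(\xi_q)$ is a unitary made of $2|v|$ calls. With $K=\mathcal O(L)$, rule (A1) encodes $B_v$ with normalization $A/|v|=\tilde{\mathcal O}(|v|^{-1/2})$. Taking blocks as in (2) gives the next lemma.

**Lemma 3 (Difference of Two Halves).** *Under (3), for every node with $|v|\ge2$, both*

$$\tau_v=\tfrac12(\rho_{v_0}-\rho_{v_1})\quad\text{and}\quad\nu_v=\tfrac12(\mu_{v_0}-\mu_{v_1})$$

*have $(\tilde{\mathcal O}(|v|^{-1/2}),\tilde{\mathcal O}(|v|))$-encodings.*

### C. Reduction to commuting terms

Let $z=\theta+\mathrm iy$, where $r/2\le\theta\le1$ and $0\le y\le1$. For $|v|\ge k$, define

$$
W_v=(z-C_v+YY^\dagger)^{-1}.
$$

Write $W=W(z)$ for this matrix at the root. The small matrix mentioned in the Introduction is

$$
G(z)=Y^\dagger W(z)\,Y\in\mathbb C^{k\times k}.
$$

By (3), all singular values of $z-C_v+YY^\dagger$ are at least $r/4$. Rule (A2) therefore gives an $(8/r,\tilde{\mathcal O}(|v|/r))$-encoding of $W_v$. This cost does not involve the gap.

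Next we compare a node of size $|v|>k$ with its halves. For $b\in\{0,1\}$,

$$
E_b:=C_{v_b}-C_v=(-1)^b\big(\tau_v-\mu_v\nu_v^\dagger-\nu_v\mu_v^\dagger\big)-\nu_v\nu_v^\dagger .
$$

Lemma 3 gives an $(\tilde{\mathcal O}(|v|^{-1/2}),\tilde{\mathcal O}(|v|))$-encoding of $E_b$. Two applications of the resolvent identity give

$$
W_{v_b}=W_v+W_vE_bW_v+W_vE_bW_{v_b}E_bW_v .
$$

Average over $b$ and use $E_0+E_1=-2\nu_v\nu_v^\dagger$. The first-order terms cancel, leaving

$$
\Delta_v:=W_v-\frac{W_{v_0}+W_{v_1}}2
=W_v\Big(\nu_v\nu_v^\dagger-\frac12\sum_{b}E_bW_{v_b}E_b\Big)W_v. \tag{5}
$$

Every term on the right contains two small factors. Thus $\Delta_v$ has an $(\tilde{\mathcal O}(r^{-3}/|v|),\tilde{\mathcal O}(|v|/r))$-encoding.

Define $A_v=(|v|/M)\Delta_v$ when $|v|>k$, and $A_v=(k/M)W_v$ when $|v|=k$. The definition of $\Delta_v$ telescopes down the tree. Since $k=\tilde{\mathcal O}(r^{-2})$, both kinds of term obey the same bounds.

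**Lemma 4 (Tree Decomposition).** *Under (3), we have $W=\sum_{|v|\ge k}A_v$, and each $A_v$ has an $(\tilde{\mathcal O}(r^{-3}/M),\tilde{\mathcal O}(|v|/r))$-encoding.*

The matrices $Y^\dagger A_vY$ sum to $G$, but they need not commute. For any $k\times k$ matrix $S$, consider the real diagonal matrix

$$
\Lambda(S)=\sum_{a,b}|a,b\rangle\langle a,b|\otimes\operatorname{diag}(\operatorname{Re}S_{ab},\operatorname{Im}S_{ab}).
$$

The map $\Lambda$ is real-linear, and all its values commute. Encodings can be converted in both directions. To see this, let $D=\sum_{a,b}S_{ab}|a,b\rangle\langle a,b|$.

- *An $(\alpha,q)$-encoding of $S$ gives an $(\alpha,2q)$-encoding of $\Lambda(S)$.* XOR $b$ into an ancilla register, apply the encoding of $S$ to that register, and then XOR $a$ into it. This encodes $D$. The matrix $\Lambda(S)$ is the Hermitian part of $D\otimes\operatorname{diag}(1,-\mathrm i)$.

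- *An $(\alpha,q)$-encoding of $\Lambda(S)$ gives a $(2k\alpha,q)$-encoding of $S$.* Acting on the last qubit, $D=2\langle+|\Lambda(S)\operatorname{diag}(1,\mathrm i)|+\rangle$. Moreover, $S=k(\mathbb I\otimes\langle \omega|)D(|\omega\rangle\otimes\mathbb I)$, where $|\omega\rangle$ is the uniform superposition.

By commutativity, the factorization

$$
e^{-\mathrm it\Lambda(G)}=\prod_{|v|\ge k}e^{-\mathrm it\Lambda(Y^\dagger A_vY)}
$$

is exact for every $t\ge 0$. Implement each factor by (A3). The calls used for $Y$ are absorbed because $k\le|v|$. Since $\sum_v|v|\le M(1+\log_2M)$, the total number of calls is

$$
\sum_{|v|\ge k}\tilde{\mathcal O}\left(\frac{|v|}{r}\Big(1+\frac{t}{r^3M}\Big)\right)
=\tilde{\mathcal O}\left(\frac Nr+\frac{1+t}{r^4}\right). \tag{6}
$$

Equation (6) is the source of the additive cost. We use it twice: once to learn $G$ approximately, and once to encode the remaining error.

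Given $0<\eta\le1$, set $t=\pi k/\eta$. The $2k^2$ diagonal entries of $\Lambda(G)$ lie in $[-8/r,8/r]$, and the corresponding eigenvectors are known basis states. Estimate each entry to within $1/(2t)$ by phase estimation. One run uses $\mathcal O(L)$ controlled evolutions, whose durations double from $r/8$ up to $\mathcal O(t)$. Each is implemented directly at the cost (6). Taking the median of $\mathcal O(L)$ runs makes the failure probability negligible.

The estimates define a classical matrix $\hat G$ with $\|t\Lambda(G-\hat G)\|\le1/2$. We can implement

$$
e^{-\mathrm it\Lambda(G-\hat G)}=e^{-\mathrm it\Lambda(G)}\,e^{\mathrm it\Lambda(\hat G)}
$$

at the cost (6), since the second factor needs no calls. Rule (A5) then encodes $\Lambda(G-\hat G)$ with normalization $\pi/(2t)$. Converting back gives normalization $2k\cdot\pi/(2t)=\eta$.

**Lemma 5 (Classical Estimate and Quantum Remainder).** *Assume (3), let $z$ be as above, and let $\gamma/100\le\eta\le1$. With $\tilde{\mathcal O}(Nr^{-5}+\eta^{-1}r^{-10})$ calls one can find a classical matrix $\hat G$ such that, except with negligible probability, $\|G(z)-\hat G\|\le\eta$ and $G(z)-\hat G$ has an*

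$$\big(\eta,\ \tilde{\mathcal O}(Nr^{-1}+\eta^{-1}r^{-6})\big)\text{-encoding}.$$

Because the remainder is encoded, the estimation error $\eta$ will not limit the accuracy of the output state.

### D. Estimating an eigenvalue

Suppose that $r_j\ge r$. For real $\theta\in[r/2,1]$, the matrix $W=W(\theta)$ is positive definite, and

$$
\theta-C=W^{-1/2}\big(\mathbb I-W^{1/2}YY^\dagger W^{1/2}\big)W^{-1/2}.
$$

The matrices $W^{1/2}YY^\dagger W^{1/2}$ and $G(\theta)$ have the same nonzero eigenvalues. By Sylvester's law of inertia, the numbers of eigenvalues of $C$ above and equal to $\theta$ agree with the numbers of eigenvalues of $G(\theta)$ above and equal to $1$. This is the Birman–Schwinger principle. In particular, $j\le k$, and the $j$-th largest eigenvalue $g_j(\theta)$ of $G(\theta)$ satisfies $g_j(r_j)=1$.

For $\theta\le\theta'$ in this range, $W(\theta)$ and $W(\theta')$ commute, and $W(\theta)\succeq\mathbb I/2$. Hence

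$$
W(\theta)=\big(\mathbb I+(\theta'-\theta)W(\theta)\big)W(\theta')\succeq\Big(1+\frac{\theta'-\theta}2\Big)W(\theta').
$$

The same inequality holds for $G$, and therefore for $g_j$. Taking one of the two arguments to be $r_j$ gives

$$
g_j(\theta)\ge1+\frac{r_j-\theta}{2}\quad(\theta\le r_j),\qquad
g_j(\theta)\le1-\frac{\theta-r_j}{3}\quad(\theta\ge r_j). \tag{7}
$$

We now bisect the interval $[r,1]$. At its midpoint $\theta$, apply Lemma 5 with $\eta=\gamma/32$, and compute the $j$-th largest eigenvalue of the Hermitian part of $\hat G$. It is within $\gamma/32$ of $g_j(\theta)$. If it is at least $1$, then (7) implies $r_j\ge\theta-\gamma/8$, and we keep the upper half. Otherwise $r_j\le\theta+\gamma/8$, and we keep the lower half.

Thus $r_j$ always lies within $\gamma/8$ of the current interval. After $\mathcal O(L)$ steps the interval has length at most $\gamma/4$. Its midpoint $\tilde r_j$ satisfies

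$$
\tilde r_j\in[r,1],\qquad|\tilde r_j-r_j|\le\gamma/4. \tag{8}
$$

No gap assumption has been used so far.

### E. Obtaining the principal subspace and the eigenvector

Let $z=\theta+\mathrm iy$ with $r/2\le\theta\le1$ and $\gamma/8\le y\le1$. Since $z-C=W^{-1}-YY^\dagger$, the Woodbury identities read

$$
(\mathbb I-G)^{-1}=\mathbb I+Y^\dagger(z-C)^{-1}Y,\qquad
(z-C)^{-1}=W+WY(\mathbb I-G)^{-1}Y^\dagger W. \tag{9}
$$

The first shows that $\|(\mathbb I-G)^{-1}\|\le1+2/y\le3/y$.

Apply Lemma 5 with $\eta=y/12$. The smallest singular value of $\mathbb I-\hat G$ is at least $y/3-y/12=y/4$. Hence the known matrix $Q=(\mathbb I-\hat G)^{-1}$ has a $(4/y,0)$-encoding, and $Q(G-\hat G)$ is encoded with normalization $1/3$. Now

$$
(\mathbb I-G)^{-1}=\big(\mathbb I-Q(G-\hat G)\big)^{-1}Q.
$$

The matrix inverted on the right has normalization $4/3$ and smallest singular value at least $2/3$. Rule (A2) inverts it with logarithmic overhead. Substituting into the second identity in (9), we find that

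$$
(z-C)^{-1}\ \text{ has an }\ \big(\mathcal O(r^{-2}y^{-1}),\ \tilde{\mathcal O}(Nr^{-1}+y^{-1}r^{-6})\big)\text{-encoding}. \tag{10}
$$

Assume now that $r_j-r_{j+1}\ge\gamma$, and take $\theta=\tilde r_j-\gamma/2$. By (8) and $\gamma\le r$, this number lies in $[r/2,1]$. It also lies between $r_{j+1}$ and $r_j$, at distance at least $\gamma/4$ from both.

Let $y_q=2^{-q}$ for $0\le q\le\lceil\log_2(4/\gamma)\rceil$, and let $F$ be the Hermitian part of $-\sum_qy_q(\theta+\mathrm iy_q-C)^{-1}$. Then

$$
F=f(C-\theta),\qquad f(x)=\sum_q\frac{y_q\,x}{x^2+y_q^2}.
$$

Every summand has the sign of $x$. If $\gamma/4\le|x|\le1$, some $q$ satisfies $y_q\le|x|\le2y_q$, and that summand has absolute value at least $2/5$. Consequently all singular values of $F$ are at least $2/5$, and

$$\operatorname{sgn}F=2P_j-\mathbb I.$$

By (10), $F$ is encoded with normalization $\tilde{\mathcal O}(r^{-2})$. Rule (A4) therefore implements $2P_j-\mathbb I$ with $\tilde{\mathcal O}(Nr^{-3}+\gamma^{-1}r^{-8})$ calls. The $\mathcal O(L)$ classical matrices $\hat G$ that specify this circuit are computed only once.

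Finally, suppose in addition that $j=1$ or $r_{j-1}-r_j\ge\gamma$. Controlled reflections then let us measure both $P_j$ and $P_{j-1}$, where $P_0=0$. Prepare the subnormalized state $C/2$ as in Section II, and make these two measurements. With probability $r_j/2\ge r/2$, the preparation succeeds and the state is found in the range of

$$P_j-P_{j-1}=|\lambda_j\rangle\langle\lambda_j|.$$

After $\mathcal O(L/r)$ attempts, the probability of no success is at most $\epsilon/4$. The attempts use $\tilde{\mathcal O}(Nr^{-4}+\gamma^{-1}r^{-9})$ calls in total. Lemma 2 fails with probability at most $\epsilon/4$, and all other errors are negligible.

The remaining gates are easily counted. Apart from operations specified by the known matrices $\hat G$, each call is accompanied by polylogarithmically many gates. Each such operation takes $\tilde{\mathcal O}(k^2)=\tilde{\mathcal O}(r^{-4})$ gates, which is within the budget of the accompanying evolution (6). This completes the proof of the main result.

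**Theorem 1 (Principal Components at Additive Cost).** *Let $0<\gamma\le r\le1$ and $0<\epsilon\le1/2$, and let $j$ be a given index with $r_j\ge r$. Each of the following can be done with*

$$
T=\tilde{\mathcal O}\left(\frac{N}{r^{5}}+\frac{1}{\gamma\, r^{10}}\right)
$$

*calls and $T\operatorname{polylog}(nN/(\gamma\epsilon))$ other one- and two-qubit gates.*

1. *With probability at least $1-\epsilon$, estimate $r_j$ to within $\gamma/4$.*
2. *If $r_j-r_{j+1}\ge\gamma$, then with probability at least $1-\epsilon$, find a circuit that applies $2P_j-\mathbb I$ to arbitrary inputs with error at most $\epsilon$. Each use of this circuit makes $\tilde{\mathcal O}(Nr^{-3}+\gamma^{-1}r^{-8})$ calls.*
3. *If $r_j-r_{j+1}\ge\gamma$, and either $j=1$ or $r_{j-1}-r_j\ge\gamma$, prepare $|\lambda_j\rangle$ to trace distance $\epsilon$.*

## IV. Discussion and Optimality

### A. Several components, and PCA without centering

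Suppose that $r_R\ge r$ and that $r_j-r_{j+1}\ge\gamma$ for all $j\le R$. Applying Theorem 1 to each $j$ with error $\epsilon/R$ prepares the first $R$ components with $\tilde{\mathcal O}(RT)$ calls. Unlike the deflation procedure of [3], this does not consume copies of earlier eigenvectors to find later ones.

Theorem 1 also holds with $\bar\rho$ in place of $C$. As observed in [2], $\bar\rho$ is the covariance matrix of the symmetrized dataset $\{\pm|x^i\rangle\}$. A call to that dataset costs one call to the original.

### B. Lower bound

We show that both terms of the cost are necessary. Let $N\ge4$, $\gamma\le1/2$ and $\epsilon\le10^{-6}$. Consider an algorithm that makes at most $q$ calls. Assume that it prepares $|\lambda_1\rangle$ to trace distance $\epsilon$ for every dataset of at most $N$ points with $r_1\ge1/2$ and $r_1-r_2\ge\gamma$.

Our instances consist of real qubit states with uniform weights. Write $|x(\phi)\rangle=e^{-\mathrm i\phi\sigma_y/2}|0\rangle$, and load $\pm|x(\phi)\rangle$ by the unitary $\pm e^{-\mathrm i\phi\sigma_y/2}$. Every point will occur together with its negative, so $\mu=0$.

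*The inverse gap.* Take the four points $\pm|x(\phi)\rangle$ and $\pm|x(-\phi)\rangle$. Their covariance matrix is $(\mathbb I+\cos\phi\,\sigma_z)/2$. The two choices $\phi=\pi/2\pm\arcsin\gamma$ both have gap $\gamma$, and their top eigenvectors are orthogonal.

Corresponding unitaries in the two instances differ in norm by at most $\arcsin\gamma\le2\gamma$. Replacing the calls one at a time shows that the two outputs are within trace distance $2\gamma q$. Hence

$$q\ge\frac{1-2\epsilon}{2\gamma}.$$

*The dataset size.* Put

$$
\kappa=40\sqrt\epsilon,\qquad m=\left\lfloor\min\Big\{\frac N4,\frac1{4\gamma^2\kappa^2}\Big\}\right\rfloor\ge1,\qquad b=\gamma\kappa\sqrt m\le\frac12 .
$$

The point $(\gamma,b)$ lies in the unit disc. It is therefore the midpoint of two unit vectors $(\cos\phi_1,\sin\phi_1)$ and $(\cos\phi_2,\sin\phi_2)$.

Draw independent uniform signs $s_1,\dots,s_m$. Let group $g$ consist of the four points $\pm|x(s_g\phi_1)\rangle$ and $\pm|x(s_g\phi_2)\rangle$. With $S=\sum_gs_g$, the covariance matrix is

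$$
C=\frac12\Big(\mathbb I+\gamma\sigma_z+\frac{bS}{m}\sigma_x\Big).
$$

Every choice of signs satisfies the promise. The top eigenvector is $|x(\varphi)\rangle$, where $\varphi=\arctan(\kappa S/\sqrt m)$.

Suppose that $q\le m/2$. The classical record of a run determines which groups were called. Enlarge this set by a fixed rule to exactly $\lfloor m/2\rfloor$ groups, and call them *seen*. The probability of a given record, and the output state conditioned on it, depend only on the seen signs. Given the record and those signs, the other $h=\lceil m/2\rceil$ signs are therefore independent and uniform.

Reversing all unseen signs preserves the joint distribution and leaves the conditional output unchanged. Let $S'$ and $\varphi'$ denote the values after this reversal. Then $S-S'=2B$, where $B$ is the sum of the unseen signs.

Since $\mathbb EB^2=h$ and $\mathbb EB^4\le3h^2$, the Paley–Zygmund inequality gives $\Pr[B^2\ge h/4]\ge3/16$. By Chebyshev's inequality, each of $|S|$ and $|S'|$ exceeds $8\sqrt m$ with probability at most $1/64$. So with probability at least $1/8$,

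$$|S-S'|\ge\sqrt{m/2}\qquad\text{and}\qquad|S|,|S'|\le8\sqrt m.$$

We have $8\kappa\le1$, and the derivative of $\arctan$ is at least $1/2$ on $[-1,1]$. On this event it follows that $\kappa/\sqrt8\le|\varphi-\varphi'|\le\pi/2$.

The sum of the projectors onto $|x(\varphi)\rangle$ and $|x(\varphi')\rangle$ has norm $1+\cos((\varphi-\varphi')/2)$. Thus, on the same event, the infidelities of any state with these two vectors add up to at least

$$
1-\cos\frac{\varphi-\varphi'}2\ge\frac{(\varphi-\varphi')^2}{10}\ge\frac{\kappa^2}{80}.
$$

Each of the two infidelities has expectation at most $\epsilon$. We conclude that $2\epsilon\ge\kappa^2/640=2.5\,\epsilon$, a contradiction. Hence $q>m/2$.

For constant $r$, these lower bounds are matched by Theorem 1 when $N\le1/(\gamma^2\epsilon)$, and by the sampling route of Section II otherwise.

**Theorem 2 (Optimal Number of Calls).** *Fix a constant $r\in(0,1/2]$. Let $N\ge4$, $0<\gamma\le r$ and $0<\epsilon\le10^{-6}$. Consider datasets of at most $N$ points, in arbitrary dimension, with $r_1\ge r$ and $r_1-r_2\ge\gamma$. The worst-case number of calls needed to prepare $|\lambda_1\rangle$ to trace distance $\epsilon$ is*

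$$
\tilde\Theta\left(\min\Big\{N,\frac1{\gamma^2\epsilon}\Big\}+\frac1\gamma\right).
$$

*The lower bound has no logarithmic loss. It holds for adaptive algorithms and uniformly weighted qubit data.*

### C. Comparison with previous algorithms

The table gives the cost of preparing the top component when $r_1$ is bounded below by a constant. Logarithmic factors are omitted.

| Method | Calls | At $\gamma=1/N$ |
|---|---|---|
| Sampling with purity amplification [2,6] | $1/(\gamma^2\epsilon)$ | $N^2/\epsilon$ |
| Exact covariance encoding with eigenstate preparation [3,4,5] | $N/\gamma$ | $N^2$ |
| Theorem 1 | $N+1/\gamma$ | $N$ |

The argument for the $\Omega(1/\gamma)$ bound applies unchanged if one call may be the QRAM-type operation $\sum_i|i\rangle\langle i|\otimes U_i$. For a top component of constant weight, giving up that operation therefore costs at most an additive $N$, up to logarithms.

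There is no conflict with the lower bounds of [7,8]. The first concerns general oracle simulation from random samples. The long-time instances of the second introduce new terms in every time step. Our algorithm revisits a fixed dataset in an order of its choice, and uses the fact that $C$ has few large eigenvalues.

## V. Outlook and Conclusion

For principal components of constant weight, the size of the dataset and the inverse gap contribute separately to the cost of quantum PCA. This holds with the centroid included and with polylogarithmic dependence on the output error. For the top component, the better of our algorithm and plain sampling is optimal up to logarithms.

The main limitation is the dependence on the eigenvalue threshold. The exponents $5$ and $10$ have not been optimized, and our lower bound does not address them. When $r$ is sufficiently small, the earlier algorithms are faster. We leave open the optimal dependence on $r$, and in particular whether $\tilde{\mathcal O}(N+1/\gamma)$ calls suffice when the spectrum has no dominant part.

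## Appendix: Preliminaries

A circuit block encodes a possibly rectangular matrix $A/\alpha$, where $\|A\|\le\alpha$, if that matrix is obtained by fixing designated input and output ancillas to $|0\rangle$. The error is measured in operator norm. The inverse and the controlled version of a circuit use the same number of calls, since several controls can be combined into one.

We use the following results of [4]. Below, $A$ has an $(\alpha,q)$-encoding and each $A_i$ has an $(\alpha_i,q_i)$-encoding.

**(A1) Sums and products** (Lemmas 52 and 53). The matrix $\sum_ic_iA_i$ has a $(\sum_i|c_i|\alpha_i,\sum_iq_i)$-encoding. The product $A_1A_2$ has an $(\alpha_1\alpha_2,q_1+q_2)$-encoding. A normalization can be increased without calls.

**(A2) Inversion** (Theorem 41). If $A$ is square and all its singular values are at least $s$, then $A^{-1}$ has a $(2/s,\tilde{\mathcal O}(q\alpha/s))$-encoding.

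**(A3) Evolution** (Corollary 62). If $A$ is Hermitian, then $e^{-\mathrm itA}$ has a $(1,\tilde{\mathcal O}(q(1+\alpha|t|)))$-encoding.

**(A4) Sign** (Theorem 26). If $A$ is Hermitian and all its singular values are at least $s$, then $\operatorname{sgn}A$ has a $(1,\tilde{\mathcal O}(q\alpha/s))$-encoding.

**(A5) Logarithm** (Corollary 71). If $B$ is Hermitian, $\|B\|\le1/2$, and $e^{-\mathrm iB}$ has a $(1,q)$-encoding, then $B$ has a $(\pi/2,\tilde{\mathcal O}(q))$-encoding.

An error or a failure probability is *negligible* if, for any prescribed constant $a$, it can be made at most $e^{-aL}$ by changing only the constants hidden in $\tilde{\mathcal O}$.

All circuit lengths in calls, evolution times, normalizations and inverse normalizations in Section III are at most $e^{\mathcal O(L)}$. By the robustness of singular value transformation [4, Lemma 22], each rule turns input errors $\delta$ into an error of at most $e^{\mathcal O(L)}\sqrt\delta$, plus its own negligible approximation error. An encoding of a unitary with normalization one and error $\delta$ implements that unitary, with clean ancillas, to error $\mathcal O(\sqrt\delta)$.

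The rules are nested only to constant depth. In particular, the encoding of $W_v$ is built directly from the data in $v$, with no recursion on the tree. Hence negligible errors remain negligible throughout.

Finally, McDiarmid's inequality [18] states that if $f$ is a function of independent variables, and changing the $i$-th variable changes $f$ by at most $d_i$, then

$$\Pr[f\ge\mathbb Ef+u]\le\exp\Big(-2u^2\Big/\sum_id_i^2\Big).$$
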